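# The optimal constants in the variance-dependent regret bound for multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rewards in $[0,b]$, Audibert, Munos and Szepesvári bounded the expected regret of UCB-V by $\sum_k(10\sigma_k^2/\Delta_k+20b)\log n$. We replace the constants $(10,20)$ by $(2,4/3)$, using an index policy that needs only empirical means and variances and does not know the horizon. The bound has no remainder term, and it holds for every bandit problem and every $n\ge 62$. No policy can lower either constant while keeping the other. More generally, we determine all pairs of constants that are attainable beyond a universal horizon. For UCB-V itself, we find the exact set of parameters for which a bound of this form holds, and we obtain the constants $(2,4)$ at the critical tuning. The proofs rest on a new empirical Bernstein inequality, which controls the expected maximal undershoot of a confidence bound over all sample sizes.

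*Key words:* multi-armed bandits, variance estimates, empirical Bernstein inequality, sharp constants

## 1. Introduction and notations

This paper asks exactly how much a player in a *stochastic multi-armed bandit problem* can gain from estimating variances.

There are $K\ge2$ arms. Successive pulls of arm $k$ return i.i.d. rewards $X_{k,1},X_{k,2},\dots$ with an unknown law $\nu_k$ on $[0,b]$, and different arms are independent. The player knows $b$ and pulls one arm per round. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $\nu_k$, let $\mu^*=\max_k\mu_k$, and let $\Delta_k=\mu^*-\mu_k$. If $T_k(n)$ counts the pulls of arm $k$ in the first $n$ rounds, the *pseudo-regret* is $R_n=\sum_k\Delta_kT_k(n)$.

Lai and Robbins [14] identified the best asymptotic growth of $\mathbb E[R_n]$ in parametric models, and Auer et al. [3] gave finite-time logarithmic bounds for bounded rewards. Audibert, Munos and Szepesvári [2] brought the variances into these bounds. Their policy UCB-V assigns to an arm with $s$ observations, empirical mean $\overline X_{k,s}$ and empirical variance $V_{k,s}$ the index

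$$B_{k,s,t}=\overline X_{k,s}+\sqrt{\frac{2\zeta V_{k,s}\log t}{s}}+\frac{3c\zeta b\log t}{s}\tag{1}$$

in round $t$. Their main result [2, Theorem 4] is that, for $c=1$ and $\zeta>1$, an inequality of the form

$$\mathbb E[R_n]\le\sum_{k:\Delta_k>0}\Big(A\,\frac{\sigma_k^2}{\Delta_k}+C\,b\Big)\log n\tag{2}$$

holds for all problems and all $n\ge2$, with $(A,C)=(10,20)$ when $\zeta=1.2$. They also showed that the regret can be polynomial when $\zeta<1$ or $c\zeta<1/3$. This led them to suggest the tuning $\zeta=1$, $c=1/3$, which their upper bounds do not cover.

Later work settled the asymptotic question. For each fixed problem, the lower bound of Burnetas and Katehakis [4] is attained by the policies of Honda and Takemura [9, 11] and by versions of empirical KL-UCB [5, 7]. Closest to our policy is DMED-M [10], which uses finitely many empirical moments. These results carry remainder terms that depend on the reward laws, so they do not yield (2).

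Ito et al. [12] studied the best asymptotic coefficient in terms of gaps and variances. Their adversarially robust policy has leading term $4\sigma_k^2/\Delta_k$, with an $o(\log n)$ remainder. Other descendants of UCB-V, such as [13, 16], are analysed up to constant factors. Ren and Zhang [18] obtained sharp finite-time constants for Gaussian rewards, given the horizon and a variance bound. As far as we know, the best constants in (2) have remained undetermined.

Our first contribution concerns UCB-V itself. It satisfies an inequality of the form (2) *if and only if* $\zeta\ge1$ and $c\zeta\ge1/3$. At $\zeta=1$, $c=1/3$ it does so with $(A,C)=(2,4)$ for all $n\ge2$ (Theorem 3).

Our main contribution is the optimal form of (2). A variant that we call UCB-V$^\sharp$ satisfies, for all problems and all $n\ge62$,

$$\mathbb E[R_n]\le\sum_{k:\Delta_k>0}\Big(\frac{2\sigma_k^2}{\Delta_k}+\frac{4b}3\Big)\log n\tag{3}$$

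(Theorem 4). This range contains every horizon at which the bound of [2] is nontrivial, since $n-1\le20\log n$ for $n\le91$. Furthermore, put

$$G(r)=\frac1{1-r\log(1+1/r)}\quad(r>0),\qquad G(0)=1.$$

Some policy satisfies (2) for all large $n$ if and only if $Ar+C\ge G(r)$ for all $r\ge0$. In that case UCB-V$^\sharp$ satisfies it for all $n\ge12000$ (Theorem 5). The necessity of this condition follows from the classical asymptotic lower bound. What is new is that it suffices, uniformly over problems and with no remainder.

The main tool is the following inequality (Theorem 1). For i.i.d. variables in $[0,b]$ with mean $\mu$, and any $x\ge0$,

$$\mathbb E\Big[\sup_{s\ge1}\Big(\mu-\overline X_s-\sqrt{\frac{2V_sx}s}-\frac{bx}s\Big)_+\Big]\le\mu e^{-x}.\tag{4}$$

We combine a refinement of (4) with Wald's identity, applied at the last pull of each suboptimal arm. The resulting error terms are small enough to be absorbed by the gap between a Kullback–Leibler divergence and its lower bound in terms of the variance.

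## 2. Notation

We write $u\wedge v$ and $u\vee v$ for the minimum and maximum, and $u_+=u\vee0$. The Kullback–Leibler divergence between Bernoulli laws is $\mathrm{kl}(p,q)$. The empirical law of $X_{k,1},\dots,X_{k,s}$ is $\hat\nu_{k,s}$. Its mean and variance are $\overline X_{k,s}$ and $V_{k,s}$. We set

$$\omega(u)=-\log(1-u),\qquad \rho_n=1.23+e^{-1}\log n .$$

After dividing the rewards by $b$, we may and do take $b=1$ in all definitions and proofs.

## 3. The UCB-V$^\sharp$ algorithm

For a law $\nu$ on $[0,1]$, $u\in[0,1)$ and $a\ge0$, let

$$D(\nu,u)=\sup_{0\le\lambda<1}\int\log\frac{1-\lambda x}{1-\lambda u}\,\nu(dx),\qquad U(\nu,a)=\sup\{u\in[0,1):D(\nu,u)\le a\}.$$

This is the dual form, due to Honda and Takemura [9], of the divergence in the Burnetas–Katehakis bound. By monotone convergence, allowing $\lambda=1$ does not change the supremum.

As $\lambda$ ranges over $[0,1]$, the ratio ranges over all nonincreasing affine functions that are nonnegative on $[0,1]$ and equal to $1$ at $u$. These functions can also be written as

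$$1-\alpha+\alpha(1-x)e^{\omega(u)}\quad(0\le\alpha\le1),\qquad\text{or, if }u>0,\qquad x\frac qu+(1-x)\frac{1-q}{1-u}\quad(0\le q\le u).\tag{5}$$

The first form shows that $D(\nu,u)$ is a nondecreasing convex function of $\omega(u)$. Since $0\le D(\nu,u)\le\omega(u)$, it is also continuous. Hence, for $u\in[0,1)$,

$$u\le U(\nu,a)\iff D(\nu,u)\le a.\tag{6}$$

We have $U(\delta_1,a)=1$. For every other law, the choice $\alpha=1/2$ shows that $U(\nu,a)<1$.

### 3.1. The algorithm

If $\nu$ has mean $\mu<1$ and variance $\sigma^2$, put

$$\ell=1-\mu,\qquad\gamma=\sigma^2/\ell\in[0,\mu],\qquad \nu^\sharp=\frac{\ell}{\ell+\gamma}\,\delta_{\mu-\gamma}+\frac{\gamma}{\ell+\gamma}\,\delta_1 .$$

Put also $\delta_1^\sharp=\delta_1$. The law $\nu^\sharp$ has the same mean and variance as $\nu$ and is determined by them.

> **UCB-V$^\sharp$ policy.** Let $B^\sharp_{k,0,t}=+\infty$, and let $B^\sharp_{k,s,t}=U\big(\hat\nu_{k,s}^\sharp,\frac{\log t}s\big)$ for $s\ge1$. In round $t$, pull an arm with the largest $B^\sharp_{k,T_k(t-1),t}$.

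The divergence $D(\nu^\sharp,\cdot)$ is the one used by DMED-M with two moments. Its extremal property in Lemma 1 and its closed form (7) are due to Honda and Takemura [10]. The use of a quadratic bound goes back at least to Hoeffding [8].

**Lemma 1.** *Let $\nu\ne\delta_1$ and $\lambda\in[0,1)$. There is a polynomial $P$ of degree at most two such that $P(x)\le\log(1-\lambda x)$ on $[0,1]$ and $\int P\,d\nu=\int\log(1-\lambda x)\,\nu^\sharp(dx)$. In particular, $D(\nu,u)\ge D(\nu^\sharp,u)$.*

*Proof.* Let $g(x)=\log(1-\lambda x)$ and $x_0=\mu-\gamma$. Choose $P$ with $P(x_0)=g(x_0)$, $P'(x_0)=g'(x_0)$ and $P(1)=g(1)$. For each $x\in[0,1]$, Hermite's remainder formula gives a point $\xi\in[0,1]$ with

$$g(x)-P(x)=\tfrac16g'''(\xi)(x-x_0)^2(x-1)\ge0.$$

Finally, $\int P\,d\nu=\int P\,d\nu^\sharp=\int g\,d\nu^\sharp$. □

The next lemma compares this divergence with expressions in the gap and the variance. The factors involving $M$ will absorb all our error terms.

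**Lemma 2.** *Let $\nu$ have mean $\mu$ and variance $\sigma^2$, and let $u=\mu+\Delta<1$ with $\Delta>0$. Then*

$$D(\nu^\sharp,u)=\mathrm{kl}\Big(\frac\ell{\ell+\gamma},\frac{\ell-\Delta}{\ell+\gamma}\Big)=\int_0^\Delta\frac{w\,dw}{(\ell-w)(\gamma+w)}.\tag{7}$$

*The supremum defining $D(\nu^\sharp,u)$ is attained at some $\lambda\in(0,1]$ such that, with $M=-\log(1-\lambda u)$,*

$$D(\nu^\sharp,u)\ge\Big(1+\frac{2M}3\Big)\frac{\Delta^2}{2\sigma^2+\frac43\Delta},\tag{8}$$

$$D(\nu^\sharp,u)\ge\Big(1+\frac M2\Big)H(\Delta),\qquad\text{where }H(\Delta)=\int_0^\Delta\frac{w\,dw}{\sigma^2+w}=\frac\Delta{G(\sigma^2/\Delta)}.\tag{9}$$

*Proof.* See Section A.1.

By (7), computing $B^\sharp_{k,s,t}$ amounts to inverting one Bernoulli divergence. The two lemmas also give

$$U(\nu,a)\le U(\nu^\sharp,a)\le\mu+\sqrt{2\sigma^2a}+a.\tag{10}$$

This is clear for $\nu=\delta_1$. Otherwise, by (9) and because $H$ is strictly increasing, it suffices to check that $H(\sqrt{2\sigma^2a}+a)\ge a$. For $\sigma=0$ there is equality. For $\sigma>0$ and $p=\sqrt{2a}/\sigma$, the left side equals $a+\sigma^2\big(p-\log(1+p+p^2/2)\big)\ge a$.

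We now bound how far these indices can fall below the mean.

**Theorem 1.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu\in(0,1)$ and empirical laws $\hat\nu_s$. For $x\ge0$, define*

$$\underline U(x)=\mu\wedge\inf_{s\ge1}U(\hat\nu_s,x/s),\qquad\Phi(x)=1-\frac{\omega(\underline U(x))}{\omega(\mu)}\in[0,1].$$

*The random function $\Phi$ is convex and nonincreasing, and*

$$\mathbb E[\Phi(x)]\le e^{-x}.\tag{11}$$

*Moreover, for every $\lambda\in[0,1]$,*

$$\mu-\underline U(x)\le\mu\,\Phi(x),\qquad\log\frac{1-\lambda\underline U(x)}{1-\lambda\mu}\le\Phi(x)\log\frac1{1-\lambda\mu}.\tag{12}$$

*Proof.* See Section A.2.

Inequality (4) follows from (10), (11) and (12), the cases $\mu\in\{0,1\}$ being trivial.

**Remark 1.** When the variance is positive, the law of the iterated logarithm shows that the supremum in (4) is almost surely positive. Bounds on the *probability* of an undershoot must therefore restrict the sample sizes [2, Theorem 1], fix the sample size [15], or raise the threshold with $s$ [17]. Theorem 1 avoids these costs by bounding the *depth* of the undershoot. Charging regret to this depth is an idea from the analysis of MOSS [1, 7].

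### 3.2. Bounds at the last pull of a suboptimal arm

Call an index policy *admissible* if $B_{k,0,t}=+\infty$ and if, for $s\ge1$, the index $B_{k,s,t}$ is finite, nondecreasing in $t$, and at least $U(\hat\nu_{k,s},\frac{\log t}s)$. Ties may be broken by any non-anticipating rule. By (10), UCB-V$^\sharp$ is admissible, and so is UCB-V when $\zeta\ge1$ and $c\zeta\ge1/3$.

From now on, $\underline U$ and $\Phi$ are built from the rewards of one fixed optimal arm. If $\mu^*=1$, we set $\underline U\equiv1$ and $\Phi\equiv0$.

**Theorem 2.** *Consider an admissible policy, a suboptimal arm $k$ and $n\ge2$. Write $T=T_k(n)$ and*

$$\Gamma=1+(T-1)_+\Phi\big(\log(T+1)\big).$$

*(i) We have $T\le n-1$. On the event $\{T\ge2\}$, we have $B_{k,T-1,n}\ge\underline U(\log(T+1))$.*

*(ii) We have $\mathbb E[\Gamma]\le\rho_n$ and $\mathbb E[\Gamma]\le1+2\sqrt{\mathbb E[T]}$.*

*Proof.* (i) No arm is pulled twice before every arm has been pulled once, so $T\le n-1$. Suppose $T\ge2$, and let $t\le n$ be the round of the $T$-th pull of arm $k$. The optimal arm has already been pulled, so $t\ge T+1$. Its index in round $t$ is at least $\underline U(\log t)$. Therefore

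$$B_{k,T-1,n}\ge B_{k,T-1,t}\ge\underline U(\log t)\ge\underline U(\log(T+1)).$$

(ii) The function $h(t)=(t-2)\Phi(\log t)$ is Lipschitz on $[2,n]$ and vanishes at $2$. By convexity of $\Phi$, for almost every $t$,

$$h'(t)=\Phi(\log t)+(1-2/t)\,\Phi'(\log t)\le\Phi(\log t+1-2/t).$$

The right side is nonnegative, so $\Gamma-1\le\int_2^n\Phi(\log t+1-2/t)\,dt$. By (11) and the substitution $y=2/t$,

$$\mathbb E[\Gamma]-1\le\frac1e\int_{2/n}^1\frac{e^y}y\,dy\le\frac1e\Big(\log\frac n2+\sum_{j\ge1}\frac1{j\cdot j!}\Big)\le\frac{\log n}e+0.23,$$

because the series is smaller than $1.318$.

For the second bound, let $\varepsilon>0$. Convexity and $0\le\Phi\le1$ give $\Phi(x)\le\varepsilon+\Phi((1+\varepsilon)x)$. Since $\Phi$ is nonincreasing,

$$\Gamma-1\le\varepsilon T+\int_1^\infty\Phi\big((1+\varepsilon)\log t\big)\,dt.$$

By (11), $\mathbb E[\Gamma]-1\le\varepsilon\mathbb E[T]+1/\varepsilon$. It remains to optimize over $\varepsilon$. □

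We will combine this theorem with Wald's identity. The event $\{T\ge i\}$ is independent of $X_{k,i}$. Hence, for every bounded measurable $f$,

$$\mathbb E\Big[\sum_{i\le T}f(X_{k,i})\Big]=\mathbb E[T]\int f\,d\nu_k.\tag{13}$$

## 4. The expected regret

### 4.1. Upper bounds for UCB-V

**Theorem 3.** *If $\zeta\ge1$ and $c\zeta\ge1/3$, then UCB-V satisfies, for all problems and all $n\ge2$,*

$$\mathbb E[R_n]\le\sum_{k:\Delta_k>0}\Big(\frac{2\zeta\sigma_k^2}{\Delta_k}+(6c\zeta+2)\,b\Big)\log n.$$

*For all other $\zeta,c>0$, there is no pair $(A,C)$ for which UCB-V satisfies (2) for all problems and all $n\ge2$.*

*Proof.* Fix a suboptimal arm $k$, and let $T=T_k(n)$ and $N=\mathbb E[T]$. For $2\le n\le7$ we have $\Delta_kN\le n-1\le4\log n$, which suffices. So assume $n\ge8$, in which case $\rho_n\le\log n$.

On $\{T\ge2\}$, Theorem 2(i) and (12) give

$$B_{k,T-1,n}\ge\mu^*-\Phi(\log(T+1)).$$

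Multiply by $T-1$. Using $(T-1)V_{k,T-1}\le\sum_{i\le T}(X_{k,i}-\mu_k)^2$ and $\mu^*-X_{k,T}\le1$, we get

$$\sum_{i\le T}(\mu^*-X_{k,i})\le\sqrt{2\zeta\log n\sum_{i\le T}(X_{k,i}-\mu_k)^2}+3c\zeta\log n+\Gamma .$$

This also holds when $T\le1$, since $\Gamma\ge1$. By (13), Jensen's inequality and Theorem 2(ii),

$$\Delta_kN\le\sqrt{2\zeta\sigma_k^2N\log n}+(3c\zeta+1)\log n\le\frac{\Delta_kN}2+\Big(\frac{\zeta\sigma_k^2}{\Delta_k}+3c\zeta+1\Big)\log n.$$

Rearranging and summing over $k$ proves the upper bound.

The converse is due to [2]. For $\zeta<1$, and for $c\zeta<1/3$, the proofs of Theorems 5 and 6 there construct problems on which the expected regret is at least a positive power of $n$. In the first case the problem depends on $n$. In both cases the suboptimal arms are deterministic, so the right side of (2) is $O(\log n)$. □

### 4.2. Upper bounds for UCB-V$^\sharp$

The following is the main result of the paper.

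**Theorem 4.** *For every problem, every suboptimal arm $k$ and every $n\ge2$, UCB-V$^\sharp$ satisfies*

$$\Delta_k\mathbb E[T_k(n)]\le\Big(\frac{2\sigma_k^2}{\Delta_k}+\frac{4b}3\Big)\Big(\log n\vee\frac32\rho_n\Big),\tag{14}$$

$$\Delta_k\mathbb E[T_k(n)]\le b\,G\Big(\frac{\sigma_k^2}{b\Delta_k}\Big)\big(\log n\vee2\rho_n\big).\tag{15}$$

*In particular, (3) holds for all $n\ge62$, and for all $n\ge12000$,*

$$\mathbb E[R_n]\le b\sum_{k:\Delta_k>0}G\Big(\frac{\sigma_k^2}{b\Delta_k}\Big)\log n.\tag{16}$$

*Proof.* Let $T=T_k(n)$ and $N=\mathbb E[T]$.

First suppose $\mu^*=1$. The index of an optimal arm is then never below $1$. Once arm $k$ has returned a reward smaller than $1$, its index stays below $1$. Hence $N\le1/\mathbb P(X_{k,1}<1)\le1/\Delta_k$, which implies both bounds because $G\ge1$.

Now suppose $\mu^*<1$. Fix $\lambda\in[0,1)$, let $M=-\log(1-\lambda\mu^*)$, and let $P$ be the polynomial that Lemma 1 provides for $\nu_k$ and $\lambda$.

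On $\{T\ge2\}$, put $s=T-1$ and $u=\underline U(\log(T+1))$. Theorem 2(i) and (6) give $sD(\hat\nu^\sharp_{k,s},u)\le\log n$. The laws $\hat\nu_{k,s}$ and $\hat\nu_{k,s}^\sharp$ share their first two moments, so

$$\sum_{i\le s}P(X_{k,i})=s\int P\,d\hat\nu^\sharp_{k,s}\le s\int\log(1-\lambda x)\,\hat\nu^\sharp_{k,s}(dx)\le\log n+s\log(1-\lambda u).$$

By (12), $\log(1-\lambda u)+M\le M\Phi(\log(T+1))$. Since $P(X_{k,T})\le0$, it follows that

$$\sum_{i\le T}\big(P(X_{k,i})+M\big)\le\log n+M\Gamma.$$

This also holds when $T\le1$. Taking expectations with (13) and Lemma 1 gives

$$N\int\log\frac{1-\lambda x}{1-\lambda\mu^*}\,\nu_k^\sharp(dx)\le\log n+M\,\mathbb E[\Gamma].\tag{17}$$

Letting $\lambda\uparrow1$ extends (17) to $\lambda=1$.

Choose $\lambda$ as in Lemma 2, with $\nu=\nu_k$ and $u=\mu^*$. By Theorem 2(ii), for every $\beta>0$,

$$N\,D(\nu_k^\sharp,\mu^*)\le\log n+M\rho_n\le(1+\beta M)\big(\log n\vee\rho_n/\beta\big).$$

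For $\beta=2/3$, the factor $1+\beta M$ cancels against the one in (8), and we obtain (14). For $\beta=1/2$, it cancels against the one in (9), and we obtain (15).

Finally, $\frac32\rho_n\le\log n$ as soon as $\log n\ge4.12$, hence for $n\ge62$. Likewise, $2\rho_n\le\log n$ as soon as $\log n\ge9.32$, hence for $n\ge12000$. □

**Remark 2.** These uniform bounds cost nothing in the asymptotic coefficient. Let $\mu^*<1$. In (17), use $M\le\omega(\mu^*)$, $\mathbb E[\Gamma]\le1+2\sqrt N$ and $N=O(\log n)$. This gives

$$N\le\frac{\log n}{D(\nu_k^\sharp,\mu^*)}+O(\sqrt{\log n}),$$

which has the coefficient of DMED-M with two moments.

Theorem 4 also holds, with the same proof, for any admissible policy with $B_{k,s,t}\le B^\sharp_{k,s,t}$. One such policy is empirical KL-UCB [5] with index $U(\hat\nu_{k,s},\frac{\log t}s)$. For it, we may replace $P$ by $\log(1-\lambda x)$ and drop every $\sharp$ in the derivation of (17). That policy therefore satisfies (3) and (16) while attaining the Burnetas–Katehakis coefficient $1/D(\nu_k,\mu^*)$.

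### 4.3. Lower limits on the constants

**Theorem 5.** *Fix $K\ge2$ and $A,C\ge0$. The following statements are equivalent.*

1. *Some policy satisfies (2) on every problem for all sufficiently large $n$, where the threshold may depend on the problem.*
2. *$Ar+C\ge G(r)$ for all $r\ge0$.*
3. *UCB-V$^\sharp$ satisfies (2) on every problem for all $n\ge12000$.*

*They imply $A\ge2$, and they imply $C\ge4/3$ when $A=2$.*

*Proof.* Statement 2 implies statement 3 by (16), and statement 3 implies statement 1.

Assume statement 1. We use the theorem of Lai and Robbins [14, Theorem 1]: if a policy has expected regret $o(n^a)$ for every $a>0$ on every Bernoulli problem, then on each Bernoulli problem with means in $(0,1)$,

$$\liminf_{n\to\infty}\frac{\mathbb E[R_n]}{\log n}\ge\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu^*)}.$$

Fix $r>0$ and a small $\varepsilon>0$. Give one arm the mean $(r+1)\varepsilon$ and all other arms the mean $r\varepsilon$. Comparing with (2) yields

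$$Ar(1-r\varepsilon)+C\ge\frac{\varepsilon}{\mathrm{kl}(r\varepsilon,(r+1)\varepsilon)}=\frac1{1-r\log(1+1/r)+O(\varepsilon)}.$$

Letting $\varepsilon\to0$ proves statement 2 for $r>0$, and the case $r=0$ follows by continuity.

The last assertion follows from the expansion $G(r)=2r+\frac43+O(1/r)$ as $r\to\infty$. □

Thus neither constant in (3) can be lowered while the other is kept. In particular, the factor $10$ in the bound $10\sum_k(\sigma_k^2/\Delta_k+2b)\log n$ of [2] has optimal value $2$, and critically tuned UCB-V attains it.

## 5. Open problem

The thresholds $62$ and $12000$ come from the estimate $\rho_n$, and we do not claim that they are minimal. A policy that starts by trying every arm needs some threshold, since its regret at $n=2$ can be $b>\frac43b\log2$. Does UCB-V$^\sharp$ satisfy (16) for every $n\ge3$?

## A. Proofs of the results

### A.1. Proof of Lemma 2

Consider the decreasing affine function

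$$f(x)=1+\frac{\Delta(u-x)}{(\ell-\Delta)(\gamma+\Delta)}.$$

It satisfies $f(u)=1$, $f(\mu-\gamma)=\ell/(\ell-\Delta)$ and $f(1)=\gamma/(\gamma+\Delta)\ge0$. Hence $f(x)=(1-\lambda x)/(1-\lambda u)$ for some $\lambda\in(0,1]$.

Let $\nu'$ put the masses $\frac{\ell-\Delta}{\ell+\gamma}$ and $\frac{\gamma+\Delta}{\ell+\gamma}$ on $\mu-\gamma$ and $1$. This law has mean $u$, and $f=d\nu^\sharp/d\nu'$. For any nonnegative affine $g$ with $g(u)=1$, Jensen's inequality gives

$$\int\log(g/f)\,d\nu^\sharp\le\log\int g\,d\nu'=0.$$

So $\lambda$ attains the supremum, which proves the first equality in (7). The second follows by differentiating in $\Delta$.

Define

$$m=\log\frac\ell{\ell-\Delta},\qquad\eta(w)=\frac{(\mu-\gamma)w}{\ell(\gamma+w)}\quad(0<w\le\Delta).$$

Then $e^M=f(0)=e^m(1+\eta(\Delta))$, so

$$M\le m+\eta(\Delta).\tag{18}$$

We will use Chebyshev's integral inequality: $\int_0^\Delta h_1h_2\ge\frac1\Delta\int_0^\Delta h_1\int_0^\Delta h_2$ for nondecreasing $h_1,h_2$.

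*Proof of (8).* Write $\langle h\rangle=\frac2{\Delta^2}\int_0^\Delta w\,h(w)\,dw$. This is an average, and $\langle w\rangle=2\Delta/3$. We use (7), the relation $\sigma^2=\ell\gamma$, and the identity $1=(\ell-w)+(\gamma+w)+(\mu-\gamma)$. They give

$$\begin{aligned}\frac{2\sigma^2+\frac43\Delta}{\Delta^2}\,D(\nu^\sharp,u)&=\Big\langle\frac{\ell\gamma+\frac23\Delta}{(\ell-w)(\gamma+w)}\Big\rangle\\&\ge\Big\langle\frac{\gamma+\frac23\Delta}{\gamma+w}\Big\rangle+\frac23\Big\langle\frac\Delta{\ell-w}\Big\rangle+\frac23\Big\langle\frac{(\mu-\gamma)\Delta}{(\ell-w)(\gamma+w)}\Big\rangle.\end{aligned}$$

The first average is at least $1$ by Jensen's inequality. The second is at least $\int_0^\Delta\frac{dw}{\ell-w}=m$ by Chebyshev's inequality. In the third, the integrand is at least $\eta(\Delta)$. Now (18) gives (8).

*Proof of (9).* The integrand in (7) satisfies

$$\frac w{(\ell-w)(\gamma+w)}=\frac w{\sigma^2+w}\cdot\frac\ell{\ell-w}\Big(1+\frac{\mu w}{\ell(\gamma+w)}\Big)\ge\frac w{\sigma^2+w}\Big(\frac\ell{\ell-w}+\eta(w)\Big).$$

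Both factors on the right are nondecreasing in $w$, and $\eta(w)\ge\eta(\Delta)w/\Delta$. Chebyshev's inequality therefore yields

$$\frac{D(\nu^\sharp,u)}{H(\Delta)}\ge\frac1\Delta\int_0^\Delta\Big(\frac\ell{\ell-w}+\eta(w)\Big)dw\ge\frac m{1-e^{-m}}+\frac{\eta(\Delta)}2\ge1+\frac{m+\eta(\Delta)}2.$$

The last step uses $\frac m{1-e^{-m}}=\frac m2+\frac m2\coth\frac m2\ge\frac m2+1$. Now (18) gives (9). □

### A.2. Proof of Theorem 1

Write $\Lambda=\omega(\mu)$.

*Shape of $\Phi$.* Since $D(\nu,u)$ is convex in $\omega(u)$, the set $\{(\omega(u),a):D(\nu,u)\le a\}$ is convex. Hence $a\mapsto\omega(U(\nu,a))$ is concave and nondecreasing, or identically $+\infty$ if $\nu=\delta_1$. Taking the infimum over $s$ and the minimum with $\Lambda$ shows that $\omega(\underline U(x))$ is concave and nondecreasing. So $\Phi$ is convex and nonincreasing.

*Proof of (12).* If $g$ is concave with $g(0)=0$, then

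$$g(\omega(\underline U(x)))=g\big((1-\Phi(x))\Lambda\big)\ge(1-\Phi(x))\,g(\Lambda).$$

Apply this to $g(z)=1-e^{-z}$ and to $g(z)=-\log(1-\lambda+\lambda e^{-z})$.

*Proof of (11).* For $0<u<1$ and $0\le q\le u$, let

$$W_s(q,u)=\prod_{i\le s}\Big(X_i\frac qu+(1-X_i)\frac{1-q}{1-u}\Big).$$

These are the wealth processes used in testing by betting [17, 20]. By (5), $sD(\hat\nu_s,u)=\log\max_{q\in[0,u]}W_s(q,u)$.

For fixed $q$, the process $W_s(q,\mu)$ is a nonnegative martingale started at $1$. By Ville's inequality [19], the probability that it ever exceeds $e^x$ is at most $e^{-x}$. By Fubini's theorem, the random set

$$S=\Big\{z\in[0,\Lambda]:\ \sup_sW_s(1-e^{-z},\mu)>e^x\Big\}$$

has expected Lebesgue measure at most $\Lambda e^{-x}$. So it suffices to show that $S$ always has measure at least $\Lambda\Phi(x)$. This follows from the next claim by letting $u\downarrow\underline U(x)$.

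**Claim.** *If $\underline U(x)<u<\mu$, then $S$ contains an interval of length $\delta=\Lambda-\omega(u)$.*

By (6), there is an $s$ with $sD(\hat\nu_s,u)>x$. Let $q_0$ maximize $W_s(\cdot,u)$ over $[0,u]$. Then $W_s(q_0,u)>e^x\ge W_s(u,u)$. Hence $q_0<u$, and all factors of $W_s(q_0,u)$ are positive. Put $z_0=\omega(q_0)$ and

$$L(z)=q_0\log(1-e^{-z})-(1-q_0)z,$$

where the first term is omitted if $q_0=0$. The function $L$ is concave, and it is nonincreasing on $[z_0,\infty)$.

We show that, for $z\in[z_0,\Lambda]$ and $q=1-e^{-z}$,

$$\log\frac{W_s(q,\mu)}{W_s(q_0,u)}\ge s\big[L(z)-L(z_0)+L(\omega(u))-L(\Lambda)\big].\tag{19}$$

If $q_0=0$, each of the $s$ factors of the ratio is at least $(1-q)(1-u)/(1-\mu)$, which gives (19).

If $q_0>0$, we use the Jensen step familiar from Cover's algorithm for log-optimal portfolios [6]. Set

$$p_i=\frac{X_iq_0/u}{X_iq_0/u+(1-X_i)(1-q_0)/(1-u)}\in[0,1].$$

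The maximizer $q_0$ is interior, so $\sum_i\big(\frac{p_i}{q_0}-\frac{1-p_i}{1-q_0}\big)=0$. Equivalently, $\sum_ip_i=sq_0$. The $i$-th factor of the ratio in (19) equals

$$p_i\,\frac{qu}{q_0\mu}+(1-p_i)\,\frac{(1-q)(1-u)}{(1-q_0)(1-\mu)}.$$

By concavity of the logarithm, the left side of (19) is at least

$$sq_0\log\frac{qu}{q_0\mu}+s(1-q_0)\log\frac{(1-q)(1-u)}{(1-q_0)(1-\mu)},$$

which equals the right side. This proves (19).

Now let $z\in[z_0,z_0+\delta]$. Since $z_0\le\omega(u)$, this interval lies in $[0,\Lambda]$. Monotonicity and then concavity of $L$ give

$$L(z)-L(z_0)\ge L(z_0+\delta)-L(z_0)\ge L(\omega(u)+\delta)-L(\omega(u))=L(\Lambda)-L(\omega(u)).$$

The right side of (19) is therefore nonnegative, so $W_s(q,\mu)\ge W_s(q_0,u)>e^x$. Hence $[z_0,z_0+\delta]\subset S$, which proves the claim and the theorem. □
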